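# Optimal orders of rational arrival process and Markov chain approximations to multidimensional fluid models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bean and Lewis approximated a fluid queue using rational arrival processes (RAPs), expecting such approximations to be smaller than Markov chains of the same accuracy. We determine the least size of both kinds of approximation, up to constant factors, in every dimension. Our models live on a compact set $E\subset\mathbb R^d$, depend Lipschitz continuously on the initial state, and jump at a bounded rate. Away from a thin singular set they follow Lipschitz vector fields, one of which is non-zero on a fixed proportion of $E$. Examples include finite-buffer fluid-fluid queues with non-zero first-buffer rates, and equilibrium-free flows on fractal invariant sets.

Let $H(\varepsilon)$ be the packing number of $E$. For Wasserstein error $\varepsilon$ from every initial state over a fixed time interval, the least order of a RAP approximation is comparable to $H(\varepsilon)$. No linear scheme does better, even if it may return negative mass. The least number of states of a continuous-time Markov chain is comparable to $H(\varepsilon)/\varepsilon$. On a box, the optimal errors at order $N$ are therefore $N^{-1/d}$ and $N^{-1/(d+1)}$. For smooth models at rest near the boundary of the box, and test functions with Lipschitz gradient, they are $N^{-2/d}$ and $N^{-2/(d+1)}$.

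Keywords: fluid model, piecewise-deterministic Markov process, rational arrival process, Markov chain approximation, metric entropy.

## 1 Introduction

A fluid model $\{\boldsymbol X(t)\}_{t\ge0}=\{(X(t),\varphi(t))\}_{t\ge0}$ consists of a phase $\varphi(t)$ in a finite set and a level $X(t)$ that moves deterministically between random jumps. In the classical fluid queue the level is a number and its velocity depends only on the phase. In fluid networks, fluid-fluid queues [8] and other piecewise-deterministic Markov processes [10], the level is a vector and its velocity may be a nonlinear or discontinuous function of the level.

To compute with such a model one replaces its generator by a matrix. The matrix may generate a continuous-time Markov chain (CTMC), as in [7, 16]. The results are then probabilities, but they converge slowly. For instance, the sharp Wasserstein error of the upwind scheme is the square root of the mesh size [11], which is $N^{-1/(2d)}$ for a Cartesian grid of $N$ cells in $d$ dimensions. Galerkin methods [5] are more accurate for smooth problems, but can return negative mass.

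For the fluid queue, Bean and Lewis [4] proposed a third option, a quasi-birth-and-death process with RAP components (QBD-RAP). It is a stochastic process, although its generator may have negative off-diagonal entries. Their convergence theorem gives no rate. The reason to expect a gain is that a phase-type distribution of order $p$ and mean one has variance at least $1/p$ [1], whereas matrix exponential distributions reach $O(p^{-2})$. The latter was found numerically in [13] and proved by Battagliola and Peralta [3].

This raises two questions. How much does it cost to insist that an approximation be a stochastic process? How much more does it cost to insist that it be a Markov chain? We answer both for models satisfying the Lipschitz, thinness and non-degeneracy conditions (A1)–(A4) of Section 2. For Wasserstein error $\varepsilon$ on a fixed time interval, Theorem 5.4 gives the following least orders, up to constant factors.

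| Class of scheme | Level space with packing number $H(\varepsilon)$ | Box in $\mathbb R^d$ |
|---|---|---|
| Linear, no sign constraint | $H(\varepsilon)$ | $\varepsilon^{-d}$ |
| RAP | $H(\varepsilon)$ | $\varepsilon^{-d}$ |
| CTMC | $H(\varepsilon)/\varepsilon$ | $\varepsilon^{-(d+1)}$ |

Thus a stochastic interpretation costs only a constant factor, and the Markov chain property costs exactly one dimension. The lower bounds hold for each individual model. For the smooth models of Section 2, the same orders are necessary and sufficient for error $\varepsilon^2$ on test functions with Lipschitz gradient.

The result rests on three contributions: (1) a covering of the level space by orbit segments whose lengths add up to $O(\varepsilon H(\varepsilon))$, which allows for equilibria and merging orbits; (2) a RAP and a CTMC built on these segments, with pathwise and distributional error bounds; and (3) a lower bound on the size of any CTMC whose one-time distributions follow a family of curves.

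Two ideas in the construction come from [4]: a residual time encodes a position, and a jump matrix reads that time and encodes the position afresh. Our matrix exponential densities are exponential tilts of those in [3]. Transport along streamlines with occasional remapping is familiar in reservoir simulation [9], and the lower bound for linear schemes is the standard argument for $n$-widths [17]. The closest precedents for (3) are the Aldous–Shepp theorem [1], whose use of quadratic variation we borrow, and Godunov's barrier for monotone difference schemes [12]. Unlike those results, (3) involves neither an absorption time nor a grid. To our knowledge, the optimal order in dimension $d\geq2$ was not previously known for either RAPs or CTMCs.

Section 2 defines the models and the classes of schemes. Section 3 builds the approximation and Section 4 its closing operator. Section 5 proves the upper and lower bounds, and Section 6 concludes. The appendix treats the clocks.

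## 2 Preliminaries

### 2.1 Fluid models

For bounded $A\subset\mathbb R^d$, let $H_A(\varepsilon)$ be the largest number of points of $A$ at mutual distances greater than $\varepsilon$. Every point of $A$ is within $\varepsilon$ of such a maximal set. Comparing volumes gives
$$H_A(K\varepsilon)\le H_A(\varepsilon)\le(1+2K)^dH_A(K\varepsilon),\qquad K\ge1.\tag{1}$$

Let $E\subset\mathbb R^d$ be compact and $\mathcal S$ finite. Write $z=(x,i)$ for points of $E\times\mathcal S$, and put $\rho((x,i),(y,j))=|x-y|+1(i\ne j)$. Let $|f|_1$ be the Lipschitz constant of $f$ for $\rho$.

In phase $i$ the level follows a semiflow $\{\Phi^i_t\}_{t\ge0}$ on $E$. At the epochs of a Poisson process of rate $\Lambda$, the state jumps according to a Markov kernel $Q$ on $E\times\mathcal S$. Put
$$P_tf(x,i)=f(\Phi^i_tx,i),\qquad T(t)f(z)=\mathbb E_z f(\boldsymbol X(t)).$$
We assume that the following hold for some $L\ge1$ and all $\varepsilon\in(0,1]$.

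**(A1)** $|\Phi^i_tx-\Phi^i_sy|\le L(|x-y|+|t-s|)$ for all $i,x,y$ and $s,t\in[0,1]$.

**(A2)** $|Qf|_1\le L|f|_1$ for all Lipschitz $f$.

**(A3)** There is a closed, possibly empty, set $\Gamma\subset E$ with $H_\Gamma(\varepsilon)\le L\varepsilon H_E(\varepsilon)$ such that, for each $i$:

- there is a vector field $c_i$ on $E\setminus\Gamma$, locally Lipschitz with constant $L$, with $\frac{d}{dt}\Phi^i_tx=c_i(\Phi^i_tx)$ whenever $\Phi^i_tx\notin\Gamma$;
- each point of $E\setminus\Gamma$ lies in $\Phi^i_t(E)$ for some $t>0$.

**(A4)** Some $c_i$ has no zero on a compact set $U\subset E\setminus\Gamma$ with $H_U(\varepsilon)\ge H_E(\varepsilon)/L$.

Condition (A4) is used only for lower bounds. Typically $E$ is a box and $\Gamma$ consists of its boundary and finitely many compact Lipschitz hypersurfaces. Then the packing bound and the second item of (A3) are automatic, and (A4) says that some $c_i$ is not identically zero. Phase changes at Lipschitz rates $T_{ij}(x)$ satisfy (A2), with
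$$Qf(x,i)=f(x,i)+\Lambda^{-1}\sum_{j\ne i}T_{ij}(x)\big(f(x,j)-f(x,i)\big).$$

**Example 2.1.** The following models satisfy (A1)–(A4).

(a) *Fluid-fluid queues.* Let $E=[0,b_1]\times[0,b_2]$, with both buffers regulated at both ends, and let the phase be a CTMC. The first buffer has rates $q_i\ne0$. The second has rates $r_i(x_1)$ that are bounded and Lipschitz between finitely many break points. Let $\Gamma$ consist of $\partial E$ and the vertical lines through the break points.

To check (A1), take two first-buffer levels $x_1,x_1'$. One reaches the other in time $|x_1-x_1'|/|q_i|$. So the two net inputs to the second buffer never differ by more than
$$2\|r_i\|_\infty|x_1-x_1'|/|q_i|.\tag{2}$$
The two-sided reflection map is Lipschitz in the supremum norm, with a constant independent of the horizon [15], and (A1) follows.

(b) *Fluid networks.* Take a Markov-modulated network in a box, with constant drifts that are not all zero and a reflection map that is Lipschitz in the supremum norm. Here $\Gamma=\partial E$. This includes the fluid queue of [4].

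(c) *Invariant sets.* Let $E$ be a compact set, invariant in both time directions under a Lipschitz vector field with no zero on $E$. Take one phase, $Q=I$, $\Gamma=\emptyset$ and $U=E$.

We call a model *smooth* if, in addition, $E$ is a box, $\Gamma=\emptyset$, each $c_i$ is $C^2$ with support in the interior of $E$, and $|Qf|_2\le L|f|_2$. Here
$$|f|_2=|f|_1+\max_i\operatorname{Lip}\big(\nabla f(\cdot,i)\big).$$
A system with $C^2$ vector fields and switching rates that stays in a compact set can be put in this form by cutting off the fields outside that set. Below, $k=1$ is always allowed and $k=2$ is allowed for smooth models.

The letter $C$ denotes constants depending only on the model. Constants $C_*$ may also depend on a fixed horizon $t_*>0$. Iterating the bounds for $t\le1$ gives $\kappa\ge0$, depending only on the semiflows, such that
$$\operatorname{Lip}(\Phi^i_t)\le Ce^{\kappa t},\qquad |P_tf|_k\le Ce^{\kappa t}|f|_k.\tag{3}$$
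We assume $\Lambda\ge\kappa+2$. This loses nothing, because we may increase $\Lambda$ and mix $Q$ with the identity without changing the process or $L$. Conditioning on the Poisson epochs and using (3) gives
$$|T(t)f|_k\le C_*|f|_k,\qquad t\le t_*.\tag{4}$$

### 2.2 Matrix exponential distributions

Let $\boldsymbol S=\boldsymbol S(p,\lambda)$ be the $p\times p$ matrix with $-\lambda$ on the diagonal, $\lambda$ just below it, and zeros elsewhere. Let $\boldsymbol e$ be a column of ones and $\boldsymbol s=-\boldsymbol S\boldsymbol e$. The entries of $e^{\boldsymbol Sr}\boldsymbol s$ are the Erlang densities of rate $\lambda$ with $1,\dots,p$ stages.

Hence every probability density equal to $e^{-\lambda r}$ times a polynomial of degree less than $p$ is $\boldsymbol\alpha e^{\boldsymbol Sr}\boldsymbol s$ for a unique row vector $\boldsymbol\alpha$, and $\boldsymbol\alpha\boldsymbol e=1$. We write $Z\sim ME(\boldsymbol\alpha,\boldsymbol S)$. The entries of $\boldsymbol\alpha$ may be negative.

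**Lemma 2.2 (Clocks).** *Let $n\ge13$ be an integer. Let $\boldsymbol S$ be either $\boldsymbol S(2n,n+1)$, the signed clock, or $\boldsymbol S(n^2,n^2+1)$, the Erlang clock. For each $u\in[1/2,1]$ there is $Z\sim ME(\boldsymbol\alpha,\boldsymbol S)$ with*
$$\mathbb E\big[(Z-u)^2e^{Z}\big]\le1200\,n^{-2}.$$
*For the Erlang clock, $\boldsymbol\alpha$ can be taken non-negative.*

The proof is in the appendix.

### 2.3 RAPs and approximation schemes

A point process with marks in $\{1,\dots,M\}$ is a *marked RAP of order $N$* [2, 6] if its first $n$ inter-event times and marks have joint density
$$\boldsymbol a\,e^{\boldsymbol D_0y_1}\boldsymbol D_{m_1}\cdots e^{\boldsymbol D_0y_n}\boldsymbol D_{m_n}\boldsymbol e,\qquad n\ge1.$$
Here $\boldsymbol a\boldsymbol e=1$, the matrices are $N\times N$, and the generator $\boldsymbol B=\sum_{m=0}^M\boldsymbol D_m$ satisfies $\boldsymbol B\boldsymbol e=0$. If exactly these events occur by time $t$, the *orbit* $\boldsymbol A(t)$ is the vector
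$$\boldsymbol a\,e^{\boldsymbol D_0y_1}\boldsymbol D_{m_1}\cdots e^{\boldsymbol D_0y_n}\boldsymbol D_{m_n}e^{\boldsymbol D_0(t-y_1-\dots-y_n)},\tag{5}$$
normalised to sum to one. Let $\mathcal F_t$ be the history of the point process.

A *linear scheme* of order $N$ consists of row vectors $\boldsymbol a(z)\in\mathbb R^N$, an $N\times N$ matrix $\boldsymbol B$, and a linear *closing operator* $\boldsymbol V$ from bounded Borel functions on $E\times\mathcal S$ to $\mathbb R^N$. It approximates $T(t)f(z)$ by
$$\widehat T(t)f(z)=\boldsymbol a(z)e^{\boldsymbol Bt}\boldsymbol Vf.$$
We distinguish two subclasses.

- In a *RAP scheme*, $\boldsymbol B=\sum_m\boldsymbol D_m$, each $\boldsymbol a(z)$ defines a marked RAP with these matrices, and alongside this RAP there is an $E\times\mathcal S$-valued process $\widehat{\boldsymbol X}$ with $\mathbb E_z[f(\widehat{\boldsymbol X}(t))\mid\mathcal F_t]=\boldsymbol A(t)\boldsymbol Vf$.
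- In a *Markov scheme*, $\boldsymbol B$ generates a CTMC, each $\boldsymbol a(z)$ is a probability vector, and each coordinate of $\boldsymbol V$ is integration against a probability measure.

A Markov scheme may have arbitrary rates and transitions, and its states need not correspond to cells.

## 3 RAP Approximation

The approximating level follows one of finitely many orbit segments, and a clock records the time left until the end of the segment. Shifting a clock density only changes its initial vector, so the motion along a segment is represented exactly. Errors arise when a new segment is chosen.

### 3.1 Construction

Put $h=1/(2L)$ and $\tau=h/4$. We omit the phase from the notation when it is fixed.

**Lemma 3.1.** *(a) If $t\le\tau$ and the arc $\Phi_{[0,t]}y$ avoids $\Gamma$, then for $s,s'\in[0,t]$,*
$$|c(\Phi_sy)-c(y)|\le\tfrac12|c(y)|,\qquad|\Phi_sy-\Phi_{s'}y|\ge\tfrac12|c(y)|\,|s-s'|.$$
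*(b) Each $x\in E$ is either $\Phi_ty$ with $y\in\Gamma$ and $t\le\tau$, or $\Phi_\tau y$ with $\Phi_{[0,\tau]}y$ avoiding $\Gamma$.*

*Proof.* (a) The function $\beta(s)=c(\Phi_sy)$ is Lipschitz and $|\beta'|\le L|\beta|$ almost everywhere. Gronwall's inequality gives $|\beta(s)-\beta(0)|\le(e^{1/8}-1)|\beta(0)|$. This proves the first bound, and integrating it proves the second.

(b) By compactness there is a largest $t\in[0,\tau]$ such that $x=\Phi_ty$ for some $y$. If $\Phi_{[0,t]}y$ meets $\Gamma$, the first alternative holds. Otherwise (A3) extends the orbit backwards from $y$, so maximality forces $t=\tau$. ∎

A *track* $j$ consists of a phase $i_j$, a point $y_j\in E$ and the curve
$$g_j(r)=\Phi^{i_j}_{(h-r)^+}y_j,\qquad r\ge0,\tag{6}$$
parametrised by residual time. Its *speed* is $w_j=|c_{i_j}(y_j)|$ if $y_j\notin\Gamma$, and $w_j=L$ otherwise. In both cases $w_j\le L$.

By (3), $|\Phi_{s+\delta}y_j-\Phi_sy_j|\le Ce^{\kappa s}|\Phi_\delta y_j-y_j|$. Subdividing an interval into steps of length $\delta\to0$ gives
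$$|\Phi_sy_j-\Phi_{s'}y_j|\le Ce^{\kappa t}w_j|s-s'|,\qquad s,s'\in[0,t].\tag{7}$$

**Lemma 3.2 (Covering by tracks).** *For each $\varepsilon\in(0,1]$ there is a finite family of tracks with*
$$\sum_j(1+w_j/\varepsilon)\le CH_E(\varepsilon).$$
*There are also Borel maps $j(z)$ and $u(z)\in[h/2,h]$, taking finitely many values, such that for all $z=(x,i)$,*
$$i_{j(z)}=i,\qquad|g_{j(z)}(u(z))-x|\le(L+1)\varepsilon.$$

*Proof.* Treat each phase separately. First start a track at each point of a maximal $\varepsilon$-separated subset of $\Gamma$. These tracks contribute at most $(1+L/\varepsilon)H_\Gamma(\varepsilon)\le CH_E(\varepsilon)$.

Next, among the arcs $\Phi_{[0,\tau]}y$ that avoid $\Gamma$, choose a maximal family at mutual distances greater than $\varepsilon$. Start a track at the initial point $y_j$ of each. By Lemma 3.1(a), arc $j$ contains $1+\lfloor\tau w_j/(4\varepsilon)\rfloor$ points at mutual distances at least $2\varepsilon$. Hence
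$$\sum_j\big(1+\lfloor\tau w_j/(4\varepsilon)\rfloor\big)\le H_E(\varepsilon)$$
for these tracks, which proves the first claim.

We now show that each $x$ is within $L\varepsilon$ of some $\Phi_ty_j$ with $t\le2\tau$. In the first alternative of Lemma 3.1(b), take $y_j\in\Gamma$ within $\varepsilon$ of $y$ and use (A1). In the second, maximality gives $j$ and $s,s'\in[0,\tau]$ with $|\Phi_sy-\Phi_{s'}y_j|\le\varepsilon$. Applying $\Phi_{\tau-s}$ gives $|x-\Phi_{\tau-s+s'}y_j|\le L\varepsilon$.

Put $u=h-t$. Make this choice at the points of a finite $\varepsilon$-net of $E$, and let every other point use the choice of its first nearest net point. ∎

Put $n_j=200+\lceil w_j/\varepsilon\rceil$. Give track $j$ the matrix $\boldsymbol S_j=h^{-1}\boldsymbol S$, where $\boldsymbol S$ is the clock of Lemma 2.2 with $n=n_j$, and put $\boldsymbol s_j=-\boldsymbol S_j\boldsymbol e$. All tracks use the same kind of clock. Since $\sum_jn_j\le CH_E(\varepsilon)$ and $n_j\le C/\varepsilon$, the total order satisfies
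$$N\le CH_E(\varepsilon)\ \text{ for signed clocks},\qquad N\le CH_E(\varepsilon)/\varepsilon\ \text{ for Erlang clocks}.\tag{8}$$
For $u\in[h/2,h]$, Lemma 2.2 and Chebyshev's inequality give a vector $\boldsymbol\alpha_j(u)$ such that $Z\sim ME(\boldsymbol\alpha_j(u),\boldsymbol S_j)$ satisfies
$$w_j^2\,\mathbb E\big[(Z-u)^2e^{Z/h}\big]\le C\varepsilon^2,\qquad\mathbb P(Z\ge h/4)\ge\tfrac12.\tag{9}$$

The approximating process has a track $J(t)$ and a residual time $R(t)$. Its position is
$$\widehat{\boldsymbol X}(t)=(\widehat X(t),\widehat\varphi(t))=\big(g_{J(t)}(R(t)),\,i_{J(t)}\big).$$
A possibly defective law of $(J,R)$ has *coordinates* $\boldsymbol b=(\boldsymbol b_j)_j\in\mathbb R^N$ if its density at $(j,r)$ is $\boldsymbol b_je^{\boldsymbol S_jr}\boldsymbol s_j$. To *restart from $z$* is to draw $(J,R)$ from the law with coordinates $\boldsymbol a(z)$, specified in Section 3.2. The dynamics are as follows.

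1. At time zero, restart from the initial state.
2. Between restarts, $J$ is constant and $R$ decreases at unit rate.
3. When $R$ reaches zero, restart from the current position.
4. At each epoch of an independent Poisson process of rate $\Lambda$, restart from a sample of $Q(\widehat{\boldsymbol X}(t-),\cdot)$.

### 3.2 Initial conditions

In the *basic version*, used for $k=1$, the vector $\boldsymbol a(z)$ has $\boldsymbol\alpha_{j(z)}(u(z))$ in block $j(z)$ and zeros elsewhere.

For smooth models we also define a *centred version*, used for $k=2$. The flows are now invertible, and we replace (6) by $g_j(r)=\Phi^{i_j}_{h-r}y_j$ for all $r\ge0$.

**Lemma 3.3 (Centred restarts).** *Let the model be smooth and $\varepsilon$ small. After adding $O(\varepsilon^{-d})$ tracks of speed zero, we can choose $\boldsymbol a(x,i)$ as a Borel mixture of finitely many vectors $\boldsymbol\alpha_j(u)$, each placed in its own block with $i_j=i$, so that the level $\widehat x$ just after a restart from $(x,i)$ satisfies*
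$$\mathbb E\widehat x=x,\qquad\mathbb E|\widehat x-x|^2\le C\varepsilon^2.$$

*Proof.* For all real $t$ we have $|c(\Phi_ty_j)|\le e^{L|t|}w_j$. Hence $|g_j(Z)-g_j(u)|\le w_j|Z-u|e^{L(h+Z)}$. Since $2L=1/h$, Lemma 3.2 and (9) show that a restart from $x$ with the basic vector has root mean square distance at most $C_1\varepsilon$ from $x$, for some constant $C_1$.

Suppose that the cube with vertices $x+2C_1\varepsilon\sigma$, $\sigma\in\{-1,1\}^d$, lies in $E$. Let $m_\sigma$ be the mean level after a basic restart from vertex $\sigma$. Then $m_\sigma-x$ lies in the open orthant with signs $\sigma$. No linear functional is positive on all these differences, so $x$ is a convex combination of the $m_\sigma$. Mix the corresponding basic vectors with these weights. Choosing the weights of least Euclidean norm makes the choice Borel.

Otherwise $x$ is within $2C_1\varepsilon$ of $\partial E$. Take a rectangular grid of $E$ with $O(\varepsilon^{-d})$ points and mesh at most $\varepsilon$. Add a constant track at each grid point where $c_i$ vanishes. For small $\varepsilon$, these include the vertices of a cell containing $x$. Mix their vectors $\boldsymbol\alpha_j(h)$ with the multilinear interpolation weights of $x$.

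In both cases the mean is $x$, and each component of the mixture has mean square distance at most $C\varepsilon^2$ from $x$. ∎

The added tracks preserve (8).

### 3.3 RAP generator

Let $\boldsymbol D_0=\operatorname{diag}(\boldsymbol S_j)-\Lambda\boldsymbol I$. Let $\boldsymbol D$ be the matrix whose $j$th block row is
$$\boldsymbol s_j\,\boldsymbol a(g_j(0),i_j)+\Lambda\int_0^\infty e^{\boldsymbol S_jr}\boldsymbol s_j\,(Q\boldsymbol a)(g_j(r),i_j)\,dr,\tag{10}$$
where $Q$ acts on each entry of $\boldsymbol a$. Number the tracks from one, and obtain $\boldsymbol D_m$ from $\boldsymbol D$ by setting all block columns except the $m$th to zero. The generator is $\boldsymbol B=\boldsymbol D_0+\boldsymbol D$. Since $\boldsymbol a(z)\boldsymbol e=1$, we have $\boldsymbol B\boldsymbol e=0$.

## 4 The closing operator

The closing operator converts the law of the residual time into the law of the position. Its $j$th block is
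$$(\boldsymbol Vf)_j=\int_0^\infty e^{\boldsymbol S_jr}\boldsymbol s_j\,f(g_j(r),i_j)\,dr.$$

**Lemma 4.1.** *In both versions, $(\boldsymbol a,\boldsymbol B,\boldsymbol V)$ is a RAP scheme, and the law of $(J(t),R(t))$ has coordinates $\boldsymbol a(z)e^{\boldsymbol Bt}$. In particular $\widehat T(t)f(z)=\mathbb E_zf(\widehat{\boldsymbol X}(t))$. With Erlang clocks the scheme is also a Markov scheme.*

*Proof.* Regard each restart after time zero as an event, marked by the new track. By the second bound in (9), events do not accumulate.

Suppose that $(J,R)$ has coordinates $\boldsymbol b$. If no event occurs in the next $y$ units of time, the defective density becomes $e^{-\Lambda y}\boldsymbol b_je^{\boldsymbol S_j(y+r)}\boldsymbol s_j$. Its coordinates are $\boldsymbol b'=\boldsymbol be^{\boldsymbol D_0y}$.

At that instant track $j$ expires with density $\boldsymbol b'_j\boldsymbol s_j$, and a Poisson epoch occurs at rate $\Lambda$. By rules 3 and 4, the coordinates after these two kinds of event are given by the two terms of (10). So the joint density of a first event at time $y$, its mark $m$, and the new pair $(J,R)$ has coordinates $\boldsymbol be^{\boldsymbol D_0y}\boldsymbol D_m$.

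By induction, the joint density of the history up to $t$ and $(J(t),R(t))$ has coordinates (5). Integrating out $(J,R)$ amounts to multiplying by $\boldsymbol e$, so the events form a marked RAP. Conditioning on the history gives coordinates $\boldsymbol A(t)$, and hence $\mathbb E_z[f(\widehat{\boldsymbol X}(t))\mid\mathcal F_t]=\boldsymbol A(t)\boldsymbol Vf$. Summing and integrating (5) over all histories gives the perturbation series for $\boldsymbol a(z)e^{(\boldsymbol D_0+\boldsymbol D)t}$.

Each coordinate of $\boldsymbol V$ is a probability measure. With Erlang clocks $\boldsymbol a(z)\ge0$, so $\boldsymbol D\ge0$ and $\boldsymbol B$ generates a CTMC. ∎

## 5 Distributional results

We first bound the error of the construction. We then prove the lower bound for Markov chains and combine the two.

### 5.1 Error bounds

The results of this subsection hold for both kinds of clock. Let $\widehat P_tf(z)$ be the expectation of $f(\widehat{\boldsymbol X}(t))$ when the Poisson epochs are suppressed.

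**Lemma 5.1 (Error between jumps).** *With the Poisson epochs suppressed, the basic version satisfies*
$$\mathbb E_{(x,i)}\sup_{s\le t}|\widehat X(s)-\Phi^i_sx|\le C\varepsilon e^{(\kappa+1)t}.\tag{11}$$
*For $k=1$ in the basic version and $k=2$ in the centred version,*
$$\|\widehat P_tf-P_tf\|_\infty\le C\varepsilon^ke^{(\kappa+1)t}|f|_k.\tag{12}$$

*Proof.* The phase is constant. Let restart $m\ge0$ occur at time $\sigma_m$ from level $x_m$, and put $Z_m=\sigma_{m+1}-\sigma_m$. Both $\sigma_m$ and $x_m$ are known before the $m$th draw. At most $1+4t/h$ indices have both $\sigma_m\le t$ and $Z_m\ge h/4$. So (9) gives
$$\sum_m\mathbb P(\sigma_m\le t)\le2(1+4t/h).\tag{13}$$

Consider the basic version. Let $j,u$ be the choices of Lemma 3.2 at $x_m$, and put $\eta_m=\varepsilon+w_j|Z_m-u|$. By (9), the mean of $\eta_m$ given the earlier draws is at most $C\varepsilon$. For $0\le s\le Z_m$, (3) and (7) give
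$$|g_j(Z_m-s)-\Phi_sx_m|\le|\Phi_{(h-Z_m+s)^+}y_j-\Phi_{h-u+s}y_j|+|\Phi_sg_j(u)-\Phi_sx_m|\le Ce^{\kappa s}\eta_m.$$
Taking $s=Z_m$ bounds $|x_{m+1}-\Phi_{Z_m}x_m|$. For $\sigma_n\le s<\sigma_{n+1}$,
$$\widehat X(s)-\Phi_sx=\big[\widehat X(s)-\Phi_{s-\sigma_n}x_n\big]+\sum_{m<n}\big[\Phi_{s-\sigma_{m+1}}x_{m+1}-\Phi_{s-\sigma_{m+1}}\Phi_{Z_m}x_m\big].$$
The supremum in (11) is therefore at most $Ce^{\kappa t}\sum_m\eta_m1(\sigma_m\le t)$. Now (13) gives (11), and with it (12) for $k=1$.

In the centred version, let $\widehat x_m$ be the level just after restart $m$. The level follows the flow exactly between restarts, so
$$f(\widehat X(t))-f(\Phi_tx)=\sum_m1(\sigma_m\le t)\big[P_{t-\sigma_m}f(\widehat x_m)-P_{t-\sigma_m}f(x_m)\big].$$
By Taylor's formula, Lemma 3.3 and (3), each bracket has conditional mean at most $C\varepsilon^2e^{\kappa t}|f|_2$ in absolute value. Again (13) completes the proof. ∎

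**Theorem 5.2 (Upper bounds).** *Assume (A1)–(A3).*

*(a) For $k=1$ in the basic version, and for $k=2$ in the centred version for a smooth model,*
$$\|\widehat T(t)f-T(t)f\|_\infty\le C\varepsilon^k\Big(|f|_k+\int_0^t|T(s)f|_k\,ds\Big),\qquad t\ge0,$$
*where $C$ does not depend on $t$.*

*(b) In the basic version, from any initial state the two processes can be coupled so that*
$$\mathbb E\sup_{t\le t_*}\rho\big(\widehat{\boldsymbol X}(t),\boldsymbol X(t)\big)\le C_*\varepsilon.$$

*Proof.* (a) Conditioning on the first Poisson epoch gives
$$\widehat T(t)f=e^{-\Lambda t}\widehat P_tf+\int_0^t\Lambda e^{-\Lambda s}\widehat P_sQ\widehat T(t-s)f\,ds.$$
The same identity holds without hats. Put $\Delta(t)=\|\widehat T(t)f-T(t)f\|_\infty$, which is bounded. Subtract the identities, writing
$$\widehat P_sQ\widehat T-P_sQT=(\widehat P_s-P_s)QT+\widehat P_sQ(\widehat T-T).$$
The operator $\widehat P_sQ$ is a contraction in the supremum norm. So (12) and $\Lambda\ge\kappa+2$ give
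$$\Delta(t)\le b(t)+\int_0^t\Lambda e^{-\Lambda s}\Delta(t-s)\,ds,$$
where
$$b(t)=C\varepsilon^k\Big(e^{-t}|f|_k+\int_0^te^{-s}|T(t-s)f|_k\,ds\Big).$$
The renewal density of the exponential law is the constant $\Lambda$. Iteration therefore gives $\Delta(t)\le b(t)+\Lambda\int_0^tb(s)\,ds$, which proves (a).

(b) Use the same Poisson epochs for both processes, and condition on them. At each epoch couple the two samples from $Q$ optimally for $\rho$. This can be done measurably [19, Corollary 5.22]. By (A2) and Kantorovich duality, the expected distance between the samples is at most $L$ times the distance just before the epoch.

Suppose that $n$ epochs cut $[0,t_*]$ into intervals numbered $0,\dots,n$. Let $s_m$ be the expected supremum of the distance on interval $m$. By (11) and (3), $s_0\le C_*\varepsilon$ and $s_{m+1}\le C_*(\varepsilon+Ls_m)$. Hence $\sum_ms_m\le C_*^{\,n+1}\varepsilon$ for a larger $C_*$. Averaging over the Poisson variable $n$ proves (b). ∎

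### 5.2 A lower bound for Markov chains

The next result concerns an arbitrary finite CTMC. Its hypothesis involves only one-time distributions and allows a fixed probability of failure.

**Theorem 5.3 (The cost of following curves).** *Let $\theta,w,\delta>0$. Let $\gamma_1,\dots,\gamma_M:[0,2\theta]\to\mathbb R^d$ be continuous curves whose images are at mutual distances greater than $2\delta$, and suppose that $|\gamma_m(t)-\gamma_m(s)|\ge w|t-s|$ for all $m,s,t$. Let $O_m(t)$ be the closed ball of radius $\delta$ about $\gamma_m(t)$.*

*Let $Y$ be a CTMC with $N$ states, and attach a probability measure $v_\ell$ on $\mathbb R^d$ to each state $\ell$. Suppose that for each $m$ there is an initial distribution under which*
$$\mathbb E\,v_{Y(t)}(O_m(t))\ge31/32,\qquad0\le t\le2\theta.$$
*Then*
$$N\ge\frac M{20}\Big\lfloor\frac{w\theta}{8\pi\delta}\Big\rfloor^2.$$

*Proof.* Put $\omega=w/(8\delta)$ and $K=\lfloor\omega\theta/\pi\rfloor$. We may assume $K\ge1$. The hypotheses on the curves give
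$$O_m(t)\cap O_{m'}(t')\ne\emptyset\quad\Longrightarrow\quad m=m'\ \text{ and }\ |t-t'|\le1/(4\omega).\tag{14}$$

*Step 1: locating a state by its future.* For $t\in[0,\theta]$, say that state $\ell$ *fits* $(m,t)$ if
$$\frac1\theta\int_0^\theta\mathbb E_\ell\big[1-v_{Y(s)}(O_m(t+s))\big]\,ds\le\frac18.\tag{15}$$
Suppose that $\ell$ fits both $(m,t)$ and $(m',t')$. Consider the probability measure $\theta^{-1}ds\,\mathbb E_\ell v_{Y(s)}(dy)$ on $[0,\theta]\times\mathbb R^d$. The events $\{y\in O_m(t+s)\}$ and $\{y\in O_{m'}(t'+s)\}$ each have probability at least $7/8$, so they intersect. By (14), $m=m'$ and $|t-t'|\le1/(4\omega)$.

Let $N_m$ be the number of states that fit $(m,t)$ for some $t$. We have shown that $\sum_mN_m\le N$, so it suffices to prove $N_m\ge K^2/20$. Fix $m$ and its initial distribution.

*Step 2: fitting at all times.* Put
$$\xi=\frac1\theta\int_0^{2\theta}\big[1-v_{Y(s)}(O_m(s))\big]\,ds,$$
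so that $\mathbb E\xi\le1/16$. By the Markov property, the non-negative martingale $\mathbb E[\xi\mid Y(s),\,s\le t]$ has the right-continuous version
$$\frac1\theta\int_0^t\big[1-v_{Y(s)}(O_m(s))\big]ds+\frac1\theta\int_t^{2\theta}\mathbb E_{Y(t)}\big[1-v_{Y(s-t)}(O_m(s))\big]ds.$$
For $t\le\theta$ this dominates the left side of (15) with $\ell=Y(t)$. By Doob's maximal inequality, the event
$$\mathcal G=\{Y(t)\text{ fits }(m,t)\text{ for all }t\le\theta\}$$
has probability at least $1/2$.

*Step 3: an approximate eigenvector.* For $y\in\bigcup_tO_m(t)$, let $t(y)$ be the least $t$ with $y\in O_m(t)$, and put $g(y)=e^{\mathrm i\omega t(y)}$. Put $g=0$ elsewhere. By (14), $|g-e^{\mathrm i\omega t}|\le1/4$ on $O_m(t)$. Let $\boldsymbol B$ be the generator of $Y$, and define
$$G(\ell)=\int g\,dv_\ell,\qquad\psi=\frac1\theta\int_0^\theta e^{-\mathrm i\omega s}e^{\boldsymbol Bs}G\,ds.$$
Then $|\psi|\le1$. If $\ell$ fits $(m,t)$, then
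$$|\psi(\ell)-e^{\mathrm i\omega t}|\le\tfrac14+2\cdot\tfrac18=\tfrac12.\tag{16}$$
Moreover, $(\boldsymbol B-\mathrm i\omega)\psi=\theta^{-1}(e^{-\mathrm i\omega\theta}e^{\boldsymbol B\theta}G-G)$ has entries of modulus at most $2/\theta$.

Let $W=\sum_{0<t\le\theta}|\psi(Y(t))-\psi(Y(t-))|^2$. Since $\operatorname{Re}(\mathrm i\omega|\psi|^2)=0$,
$$\sum_{\ell'}B_{\ell\ell'}|\psi(\ell')-\psi(\ell)|^2=(\boldsymbol B|\psi|^2)(\ell)-2\operatorname{Re}\Big(\overline{\psi(\ell)}\,\big((\boldsymbol B-\mathrm i\omega)\psi\big)(\ell)\Big).$$
Evaluate this at $\ell=Y(t)$, integrate over $[0,\theta]$ and take expectations. Dynkin's formula gives
$$\mathbb EW\le\mathbb E|\psi(Y(\theta))|^2+4\le5.\tag{17}$$

*Step 4: counting states.* Work on $\mathcal G$. For $n=1,\dots,K$, let $\nu_n$ be the number of distinct states visited during $I_n=[(n-1)\pi/\omega,\,n\pi/\omega]$. By Step 1, a state is visited in at most two of these intervals. Hence $\sum_n\nu_n\le2N_m$.

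By (16), the values of $\psi(Y)$ at the two ends of $I_n$ differ by at least $1$. Erasing loops from the path on $I_n$ leaves fewer than $\nu_n$ of its jumps, and these still join the two end states. By the Cauchy–Schwarz inequality they contribute at least $1/\nu_n$ to $W$. So on $\mathcal G$,
$$W\ge\sum_{n=1}^K\frac1{\nu_n}\ge\frac{K^2}{2N_m}.$$
With (17) and $\mathbb P(\mathcal G)\ge1/2$, this gives $N_m\ge K^2/20$. ∎

### 5.3 Optimal orders

Let $N_k^{\rm lin}(\varepsilon)$, $N_k^{\rm RAP}(\varepsilon)$ and $N_k^{\rm MC}(\varepsilon)$ be the least orders of a linear, RAP and Markov scheme, respectively, that satisfies
$$\|\widehat T(t)f-T(t)f\|_\infty\le\varepsilon^k|f|_k\quad\text{whenever }t\le t_*\text{ and }|f|_k<\infty.\tag{18}$$
For $k=1$ and a scheme that returns probabilities, (18) says that the Wasserstein error is at most $\varepsilon$. We write $\asymp$ for equality up to factors depending only on the model and $t_*$.

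**Theorem 5.4 (Optimal orders).** *Assume (A1)–(A4) and fix $t_*>0$. Let $k=1$, or let $k=2$ and the model be smooth. Then, for all small $\varepsilon$,*
$$N_k^{\rm lin}(\varepsilon)\asymp N_k^{\rm RAP}(\varepsilon)\asymp H_E(\varepsilon),\qquad N_k^{\rm MC}(\varepsilon)\asymp\frac{H_E(\varepsilon)}{\varepsilon}.$$
*In particular, if $E$ has non-empty interior, the least error at order at most $N$ is comparable to $N^{-k/d}$ for linear and RAP schemes, and to $N^{-k/(d+1)}$ for Markov schemes.*

*Proof.* For the upper bounds, run the construction with $\varepsilon/C_*$ in place of $\varepsilon$. Theorem 5.2(a) and (4) give (18). Lemma 4.1, (8) and (1) give the stated classes and orders.

For the lower bounds, take the phase $i$ and set $U$ of (A4). Choose $\theta>0$ with
$$2\theta\le\min(\tau,t_*),\qquad e^{-2\Lambda\theta}\ge63/64,\qquad2L\theta<\operatorname{dist}(U,\Gamma).$$
By Lemma 3.1(b) and (A1), each point of $U$ is the end of an arc $\Phi_{[0,2\theta]}x$, and every such arc avoids $\Gamma$. By Lemma 3.1(a), these arcs satisfy $|\Phi_tx-\Phi_sx|\ge w|t-s|$ with $w=\frac13\min_U|c_i|>0$.

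Let $\chi_y(x)=\big((1-|x-y|^2/\delta^2)^+\big)^2$, regarded as a function that does not depend on the phase. There is $C_0\ge1$ such that, for $\delta\le1$ and centres $y_m$ more than $2\delta$ apart,
$$\Big|\sum_m\beta_m\chi_{y_m}\Big|_k\le C_0\delta^{-k}\max_m|\beta_m|.$$
Put $\delta=64C_0\varepsilon$. When $\max_m|\beta_m|=1$, (18) bounds the error for such a function by $1/64$.

*Linear schemes.* Choose $H_U(2\delta)$ centres in $U$. If this number exceeds $N$, some $f=\sum_m\beta_m\chi_{y_m}$ with $\max_m|\beta_m|=1$ has $\boldsymbol Vf=0$. Choose $m$ with $|\beta_m|=1$ and $x$ with $\Phi_{2\theta}x=y_m$. With probability at least $63/64$ there is no Poisson epoch by time $2\theta$, so $|T(2\theta)f(x,i)|\ge62/64$. The scheme returns zero, a contradiction. Hence $N\ge H_U(2\delta)\ge H_E(\varepsilon)/C_*$, by (A4) and (1). RAP schemes are linear, so this bound applies to them too.

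*Markov schemes.* Among the arcs ending in $U$, choose a maximal family $\gamma_m(t)=\Phi_tx_m$, $m=1,\dots,M$, at mutual distances greater than $2\delta$. If $\Phi_{2\theta}x\in U$, then $|\Phi_sx-\Phi_{s'}x_m|\le2\delta$ for some $m$ and $s,s'\le2\theta$. Applying $\Phi_{2\theta-s}$ shows that $U$ lies within $2L\delta$ of the $M$ curves $\Phi_{[0,4\theta]}x_m$. Each has length at most one, so $H_U(\delta)\le CM/\delta$.

Start the scheme from $(x_m,i)$ and apply (18) to $\chi_{\gamma_m(t)}$ at time $t\le2\theta$. The true expectation is at least $63/64$. So the scheme gives the ball $O_m(t)$ probability at least $31/32$. Apply Theorem 5.3, with $v_\ell$ the level marginal of the $\ell$th coordinate of $\boldsymbol V$. For small $\varepsilon$ it gives
$$N\ge\frac{M}{C_*\delta^2}\ge\frac{H_U(\delta)}{C_*\delta}\ge\frac{H_E(\varepsilon)}{C_*\varepsilon}.\qquad∎$$

**Remark 5.5.** Smoother test functions cannot improve the rate $N^{-2/d}$ on a box for schemes that return probabilities. This is a form of Korovkin's saturation phenomenon [14]. Indeed, suppose that the errors at time zero for $x_1,\dots,x_d$ and $|x|^2$ are at most $\varepsilon^2$. Then the output from $x$ puts mass at least $3/4$ within $C\varepsilon$ of $x$. For a $2C\varepsilon$-separated set of initial levels, the matrix of masses given to the corresponding balls is strictly diagonally dominant and has rank at most $N$. So $N\ge H_E(2C\varepsilon)$.

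For fluid-fluid queues with a phase that empties both buffers, the horizon can be removed.

**Corollary 5.6.** *In Example 2.1(a), suppose that the phase process is irreducible and that some phase has $q_i<0$ and $r_i(0)<0$. For Wasserstein error $\varepsilon$ from every initial state and at all times $t\ge0$, the least order is comparable to $\varepsilon^{-2}$ for RAP schemes and to $\varepsilon^{-3}$ for Markov schemes. For the schemes of Section 3, there is a solution of $\widehat{\boldsymbol\pi}\boldsymbol B=0$ such that $\widehat{\boldsymbol\pi}\boldsymbol V$ is a probability measure within Wasserstein distance $C\varepsilon$ of the stationary distribution.*

*Proof.* The lower bounds follow from Theorem 5.4. For the upper bounds, couple two copies of the queue by running their phases independently until they agree, and together afterwards. A common sojourn in the given phase of length $b_1/|q_i|+b_2/|r_i(0)|$ empties both buffers in both copies. So the copies differ at time $t$ with probability at most $Ce^{-\beta t}$, for some $\beta>0$. In particular the queue converges to a unique stationary distribution.

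Let $\rho_0$ be the initial distance and $n(t)$ the number of phase changes of the first copy by time $t$. If the initial phases agree, the distance between the first buffers never increases. Summing (2) over the sojourns and applying the reflection map bounds the distance at time $t$ by $C(1+n(t))\rho_0$. If the initial phases differ, the same bound holds because $\rho_0\ge1$. The Cauchy–Schwarz inequality now gives
$$|T(t)f|_1\le C(1+t)e^{-\beta t/2}|f|_1.$$
So Theorem 5.2(a) bounds the error by $C\varepsilon|f|_1$ for all $t$.

The vectors $\boldsymbol a(z)e^{\boldsymbol Bt}$ are coordinates of probability densities in a fixed finite-dimensional space, so they are bounded in $t$. A bounded solution of a linear differential equation with constant coefficients has a Cesàro limit $\widehat{\boldsymbol\pi}$, and $\widehat{\boldsymbol\pi}\boldsymbol B=0$. Positivity, total mass and the error bound pass to this limit. ∎

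## 6 Conclusion

For fluid models satisfying (A1)–(A4), RAPs remove the conflict between Wasserstein accuracy and a probabilistic interpretation that motivated [4]. On a fixed time interval they need no more variables, up to a constant factor, than the best linear scheme. Markov chains need an extra factor $1/\varepsilon$, and this factor is the same in every dimension. The two optimal constructions differ only in their clocks.

We have measured size by the order of the generator. The matrices constructed here need not be sparse or block tridiagonal, their entries require the flow along each track, and we have not studied their numerical conditioning. For fluid-fluid queues we discretise both buffers, whereas [4] aims to discretise only the first. Models with a diffusion term or with forced jumps at a boundary are not covered.

## References

1. D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.
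2. S. Asmussen and M. Bladt. Point processes with finite-dimensional conditional probabilities. *Stochastic Process. Appl.* 82, 1999.
3. M. L. Battagliola and O. Peralta. Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143, 2026.
4. N. Bean and A. Lewis. Weak convergence of quasi-birth-and-death processes with rational arrival process components to fluid queues. arXiv:2504.17176.
5. N. Bean, A. Lewis, G. T. Nguyen, M. M. O'Reilly and V. Sunkara. A discontinuous Galerkin method for approximating the stationary distribution of stochastic fluid-fluid processes. *Methodol. Comput. Appl. Probab.* 24, 2022.
6. N. G. Bean and B. F. Nielsen. Quasi-birth-and-death processes with rational arrival process components. *Stochastic Models* 26, 2010.
7. N. G. Bean and M. M. O'Reilly. Spatially-coherent uniformization of a stochastic fluid model to a quasi-birth-and-death process. *Performance Evaluation* 70, 2013.
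8. N. G. Bean and M. M. O'Reilly. The stochastic fluid-fluid model: a stochastic fluid model driven by an uncountable-state process, which is a stochastic fluid model itself. *Stochastic Process. Appl.* 124, 2014.
9. A. Datta-Gupta and M. J. King. *Streamline Simulation: Theory and Practice*. Society of Petroleum Engineers, 2007.
10. M. H. A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. *J. Roy. Statist. Soc. B* 46, 1984.
11. F. Delarue, F. Lagoutière and N. Vauchelet. Convergence order of upwind type schemes for transport equations with discontinuous coefficients. arXiv:1602.05746.
12. S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sbornik* 47, 1959.
13. G. Horváth, I. Horváth and M. Telek. High order concentrated matrix-exponential distributions. *Stochastic Models* 36, 2020.
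14. P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.
15. Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35, 2007.
16. H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, second edition, 2001.
17. A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
18. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.
19. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Bounds for the clocks

*Proof of Lemma 2.2.* For each kind of clock we first find $Z_0\ge0$ with
$$\mathbb E(Z_0-u)^2\le16\pi^2/n^2,\tag{19}$$
and then tilt its law.

For the Erlang clock, let $Z_0$ be Erlang with $\lceil n^2u\rceil\le n^2$ stages and rate $n^2$. Its variance is at most $n^{-2}$ and its mean is within $n^{-2}$ of $u$. So (19) holds.

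For the signed clock we follow [3] and remove two zeros from the Laguerre polynomial $L_n$. We use two classical facts [18, Sections 3.4 and 5.1]. First, Gaussian quadrature at the zeros of $L_n$ has positive weights and integrates polynomials of degree at most $2n-1$ exactly against $e^{-x}dx$ on $(0,\infty)$. Second, $y(x)=x^{1/2}e^{-x/2}L_n(x)$ satisfies
$$y''+\Big(\frac{2n+1}{2x}+\frac1{4x^2}-\frac14\Big)y=0.$$
The coefficient exceeds $1/4$ on $(0,2n]$. By Sturm's comparison theorem, every open subinterval of length $2\pi$ contains a zero of $L_n$. Since $n\ge13>4\pi$, there are distinct zeros $\xi,\xi'$ in $(nu,nu+4\pi)$.

Put
$$F(x)=\frac{L_n(x)}{(x-\xi)(x-\xi')},$$
and let $nZ_0$ have density proportional to $F(x)^2e^{-x}$. The quadrature is exact for $F^2$ and $(x-nu)^2F^2$, and $F$ vanishes at every node except $\xi$ and $\xi'$. So $\mathbb E(nZ_0-nu)^2$ is a convex combination of $(\xi-nu)^2$ and $(\xi'-nu)^2$. This gives (19).

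In either case (19) implies $\mathbb EZ_0\le2$. Let the density of $Z$ be proportional to $e^{-r}$ times that of $Z_0$. By Jensen's inequality,
$$\mathbb E\big[(Z-u)^2e^Z\big]=\frac{\mathbb E(Z_0-u)^2}{\mathbb Ee^{-Z_0}}\le\frac{16\pi^2e^2}{n^2}\le\frac{1200}{n^2}.$$
In the Erlang case, $Z$ is Erlang with rate $n^2+1$ and at most $n^2$ stages, so $\boldsymbol\alpha$ is a unit vector. In the signed case, its density is $e^{-(n+1)r}$ times a polynomial of degree $2n-4$, so it has a representation with matrix $\boldsymbol S(2n,n+1)$. ∎
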